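# Approximating Compact Self-Consistent Manifolds by Self-Consistent Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarpey and Flury (1996) obtained the self-consistent circle of the bivariate normal distribution as a limit of regular polygons whose vertices are self-consistent points, that is, fixed points of the $k$-means algorithm. We ask whether self-consistent curves and surfaces arise in this way when no symmetry is available. Let the density on $\mathbb R^p$ be continuous and $O(|x|^{-p-3})$. Let $M$ be a smooth compact self-consistent manifold without boundary, of dimension $1\le d<p$, on which the density is positive. We prove that if the second variation of the mean squared error at $M$ is nondegenerate, then $M$ is a limit of sets of exactly $k$ self-consistent points, one for each large $k$, with excess error of exact order $k^{-2/d}$. This covers the self-consistent sphere of the standard normal distribution in every dimension $p\ge2$. Nondegeneracy can be achieved by an arbitrarily small contamination of the density, but it cannot be omitted. For a certain spherical distribution, a sphere together with its center is self-consistent and has no finite self-consistent set near it.

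*Key words and phrases:* Cut locus; $k$-means algorithm; mean squared error; minimax method; principal curves; self-consistent points; spherical distribution; Voronoi region.

## 1. INTRODUCTION

A distribution may be summarized by a few points (Flury, 1990, 1993) or by a curve or surface (Hastie and Stuetzle, 1989). Tarpey and Flury (1996) showed that both summaries rest on one property, self-consistency: each point of the summary is the mean of the observations nearest to it. They also found a closer link. For a bivariate spherical distribution, the vertices of a suitably scaled regular $k$-gon are self-consistent points, and these polygons tend to the self-consistent circle. Is every self-consistent manifold a limit of self-consistent points? The question seems not to have been raised. Even for the sphere of the trivariate normal distribution, there is no analog of the regular polygons.

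Minimization cannot give the answer. Optimal sets of $k$ points fill out the support of the distribution (Graf and Luschgy, 2000), so they approach a manifold only if the distribution is concentrated on it, as in Canas, Poggio and Rosasco (2012). For elliptical distributions one can also minimize within a principal subspace (Tarpey, Li and Flury, 1995), but that device needs linearity. Principal curves are saddle points of the mean squared error (Duchamp and Stuetzle, 1996), and the manifolds considered here have infinitely many independent directions of decrease. Jerrard and Sternberg (2009) transfer saddle points from a limiting problem to its approximations, but they assume finitely many such directions, and in general they obtain convergence of critical values only.

We show that the answer is yes for nondegenerate compact manifolds of any dimension and codimension, and no in general. The construction is a linking argument in the tradition of Rabinowitz (1986). It rests on estimates for arbitrary compact sets near the manifold, so that no regularity of the Voronoi regions is needed.

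Section 2 gives the assumptions and defines nondegeneracy. Section 3 contains the approximation theorem, Section 4 applies it to spheres, and Section 5 gives the counterexample. Section 6 lists open problems. The analytic estimates are proved in the Appendix.

## 2. SELF-CONSISTENT SETS AND MANIFOLDS

We assume throughout:

**(A1)** The $p$-variate random vector $X$ has a continuous density $f$ with $f(x)\le C(1+|x|)^{-p-3}$.

For a nonempty compact set $S\subset\mathbb R^p$, let $\pi_S(x)$ be a Borel choice of a point of $S$ nearest to $x$. The nearest point is unique for almost every $x$. Put $Y_S=\pi_S(X)$ and $\mathrm{MSE}(S)=E|X-Y_S|^2$. Convergence of sets is in the Hausdorff distance.

**DEFINITION 2.1.** The set $S$ is *self-consistent* if $E[X\mid Y_S]=Y_S$ almost surely. If, in addition, $S$ has exactly $k$ points, each taken by $Y_S$ with positive probability, it is a set of *$k$ self-consistent points*.

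Thus $S$ is self-consistent exactly if
$$G(S;\xi)=2E[(Y_S-X)\cdot\xi(Y_S)]$$
vanishes for all smooth vector fields $\xi$ with $|\xi|\le1$.

**LEMMA 2.1.** *$\mathrm{MSE}(S)$ and $G(S;\xi)$ are continuous in $S$. In particular, a limit of self-consistent sets is self-consistent.*

PROOF. If $S_n\to S$, then $\pi_{S_n}(x)\to\pi_S(x)$ wherever the latter is unique. Apply dominated convergence. □

Our subject is the converse of the last statement, for the following sets.

**(A2)** $M$ is a finite disjoint union of compact connected $C^\infty$ embedded submanifolds without boundary. Their dimensions are less than $p$, and the largest is $d\ge1$. The set $M$ is self-consistent, and $f>0$ on $M$.

Components may be single points. Write $\pi=\pi_M$, $Y=\pi(X)$ and $Z=X-Y$. Let $T_\theta$ and $N_\theta$ be the tangent and normal spaces at $\theta\in M$, and let $U_\delta$ be the closed $\delta$-neighborhood of $M$. Fix $\tau>0$ such that $\pi$ is uniquely defined and smooth, and $f$ is positive, on a neighborhood of $U_{2\tau}$. For $\theta\in M$ put
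$$e(x,\theta)=\tfrac12\{|x-\theta|^2-\mathrm{dist}(x,M)^2\}\ge0 .$$
The inequality $e(2x-\pi x,\theta)\ge0$ gives
$$e(x,\theta)\ge\tfrac14|\theta-\pi x|^2,\qquad x\in U_\tau. \tag{2.1}$$

For $z\in N_\theta$, let $A_z$ be the shape operator, so that $I-A_z$ is the Hessian of $e(\theta+z,\cdot)$ at $\theta$. Let $J$ be the set of points $x$ with exactly two nearest points $y^+,y^-$ in $M$. On $J$ put $z^\pm=x-y^\pm$, $\ell=|y^+-y^-|$ and $\nu=(y^+-y^-)/\ell$. We write $\mathcal H$ for $(p-1)$-dimensional Hausdorff measure.

For fields $v,\varphi:M\to\mathbb R^p$, let $\langle v,\varphi\rangle=E[v(Y)\cdot\varphi(Y)]$, with norm $\|v\|$. A field is *normal* if $v(\theta)\in N_\theta$ for all $\theta$. For a smooth normal field, put $b_v(x)=(\nabla v(\pi x))'(x-\pi x)\in T_{\pi x}$ at points with a unique nearest point, and define
$$K(v,v)=E\big[b_v(X)\cdot(I-A_Z)^{-1}b_v(X)\big]+\int_J\frac{\{z^+\cdot v(y^+)-z^-\cdot v(y^-)\}^2}{\ell}\,f\,d\mathcal H. \tag{2.2}$$
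Let $K(v,\varphi)$ be the associated bilinear form, and put $Q(v,\varphi)=\langle v,\varphi\rangle-K(v,\varphi)$. Let $\mathcal N$ be the Sobolev space of normal fields with square-integrable first derivatives.

**LEMMA 2.2.** *The density of $Y$ with respect to volume on $M$ is bounded above and away from zero. The expression $K(v,v)+\|v\|^2$ is equivalent to the squared Sobolev norm, so $K$ extends to $\mathcal N$.*

**LEMMA 2.3.** *Let $V$ be a finite-dimensional space of smooth normal fields, and let $M_\varphi=\{\theta+\varphi(\theta):\theta\in M\}$. As $\varphi\to0$ in $V$,*
$$\mathrm{MSE}(M_\varphi)=\mathrm{MSE}(M)+Q(\varphi,\varphi)+o(\|\varphi\|^2).$$

Both lemmas are proved in the Appendix. For plane curves the second variation goes back to Duchamp and Stuetzle (1996). The integral over $J$ corresponds to the integrals over Voronoi faces in the $k$-means Hessian of Pollard (1982).

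By Rellich's theorem, the square-integrable normal fields have an orthonormal basis of eigenfields $v_i\in\mathcal N$, with $K(v_i,\cdot)=\lambda_i\langle v_i,\cdot\rangle$ and $\lambda_i\to\infty$. Let $L$ be the finite-dimensional span of those with $\lambda_i<1$.

**DEFINITION 2.2.** $M$ is *nondegenerate* if $Q$ has trivial kernel, that is, if no $\lambda_i$ equals 1.

Degeneracy is exceptional, in the following sense.

**THEOREM 2.1.** *Under* (A1) *and* (A2)*, there is a smooth compactly supported density $f_1$ such that $M$ is self-consistent and nondegenerate for $(1-s)f+sf_1$ whenever $s>0$ is small enough.*

PROOF. Let $f_1$ be the density of $\theta+\varepsilon\zeta$, where $\theta$ is uniform on $M$ and, given $\theta$, $\zeta$ has a fixed smooth radial density supported in the unit ball of $N_\theta$. Then $M$ is self-consistent for $f_1$, and hence for the mixtures. The form $K$ belonging to $f_1$ is $O(\varepsilon^2)$ on bounded subsets of $\mathcal N$. So for small $\varepsilon$ the corresponding form $Q_1$ is positive definite on the finite-dimensional kernel of $Q$.

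The form of the mixture is $(1-s)Q+sQ_1$. Suppose it has a null field $v_n$ with $\|v_n\|=1$ for a sequence $s_n\downarrow0$. By Lemma 2.2, a subsequence converges weakly in $\mathcal N$ to a nonzero $v\in\ker Q$. Testing against $v$ gives $Q_1(v_n,v)=0$. Hence $Q_1(v,v)=0$, a contradiction. □

## 3. THE APPROXIMATION THEOREM

Let
$$q_k=\min_{\theta_1,\dots,\theta_k\in M}E\min_j|Y-\theta_j|^2$$
be the least error with which $k$ points of $M$ represent $Y$. By Lemma 2.2 and volume comparison, $q_k$ lies between two positive multiples of $k^{-2/d}$.

**THEOREM 3.1.** *Assume* (A1) *and* (A2)*, and let $M$ be nondegenerate. For every sufficiently large $k$ there is a set $S_k$ of $k$ self-consistent points of $X$ such that $S_k\to M$ and, for some $c>0$,*
$$c\,k^{-2/d}\le\mathrm{MSE}(S_k)-\mathrm{MSE}(M)\le(1+o(1))\,q_k .$$
*The lower bound holds for every set of $k$ self-consistent points sufficiently close to $M$.*

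We use two lemmas. Both are stated under the assumptions of the theorem and proved in the Appendix. The first says that $M$ has the smallest error among the self-consistent sets near it.

**LEMMA 3.1.** *Given $0<\gamma<1$, every self-consistent $S$ sufficiently close to $M$ satisfies*
$$\mathrm{MSE}(S)-\mathrm{MSE}(M)\ge(1-\gamma)\,2E\,e(X,\pi(Y_S)).$$
*If such an $S$ has $\mathrm{MSE}(S)\le\mathrm{MSE}(M)$, then $S=M$.*

The second says that normal displacements orthogonal to $L$ cannot raise the error much.

**LEMMA 3.2.** *Given $\gamma>0$, the following holds for all sufficiently small $\delta$. Let $\theta_1,\dots,\theta_k$ be distinct points that are $\delta$-dense in $M$. Let $j(\theta)$ be the index of the one nearest to $\theta$, and put $q=E|\theta_{j(Y)}-Y|^2$. Let $y_j=\theta_j+h_j$ with $h_j\in N_{\theta_j}$ and $|h_j|\le\delta$. If the field $W(\theta)=y_{j(\theta)}-\theta$ is orthogonal to $L$, then*
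$$\mathrm{MSE}(\{y_1,\dots,y_k\})\le\mathrm{MSE}(M)+(1+\gamma)q .$$

PROOF OF THEOREM 3.1. The lower bound follows from Lemma 3.1, (2.1) and the order of $q_k$. We turn to the construction.

*Step 1: constants.* A proper compact subset of $M$ has larger error than $M$, because $f>0$ near $M$. By Lemma 2.1 and compactness in the Hausdorff distance,
$$S_n\subset U_{\delta_n},\quad\delta_n\to0,\quad\limsup\mathrm{MSE}(S_n)\le\mathrm{MSE}(M)\quad\Longrightarrow\quad S_n\to M. \tag{3.1}$$
Fix $\gamma>0$. By (3.1) and Lemma 3.1, we can choose $\delta\le\min(\gamma,\tau/2)$ such that Lemma 3.2 holds and $M$ is the only self-consistent subset of $U_\delta$ with error at most $\mathrm{MSE}(M)$.

Write $r(S)=\max_{y\in S}\mathrm{dist}(y,M)$. There are $\sigma,\eta>0$ such that
$$\tfrac\delta2\le r(S)\le\delta,\quad\mathrm{MSE}(S)\le\mathrm{MSE}(M)+\eta\quad\Longrightarrow\quad G(S;\xi)>\sigma\ \text{ for some smooth }\xi\text{ with }|\xi|\le1. \tag{3.2}$$
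Otherwise a limit of counterexamples would contradict the choice of $\delta$.

Approximating $L$ in $\mathcal N$, choose a space $V$ of smooth normal fields with $\dim V=\dim L$ on which $Q$ is positive definite. Let $\Pi$ be the orthogonal projection onto $L$. Since $Q\le0$ on the normal fields orthogonal to $L$, the map $\Pi:V\to L$ is an isomorphism.

By Lemma 2.3, there is a closed ball $V_0\subset V$ about 0 on which $\sup|\varphi|<\delta/2$ and $\mathrm{MSE}(M_\varphi)\ge\mathrm{MSE}(M)$, with strict inequality on $\partial V_0$. If $V=\{0\}$, the boundary is empty. Decrease $\eta$ so that $\eta<\sigma\delta/2$ and $\mathrm{MSE}(M_\varphi)>\mathrm{MSE}(M)+\eta$ on $\partial V_0$.

Let $\theta^0=(\theta^0_1,\dots,\theta^0_k)$ attain $q_k$. These points are distinct, and they become dense in $M$ as $k\to\infty$. Take $k$ so large that they are $\delta$-dense and $(1+\gamma)q_k<\eta$. Let $j(\theta)$ refer to these points.

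*Step 2: linking.* Apply the functions $\mathrm{MSE}$, $G$ and $r$ to configurations $y=(y_1,\dots,y_k)$ through their underlying sets. Let $\mathcal C$ be the set of configurations in which two points coincide. Define the compact set
$$\mathcal U=\{y\in U_\delta^k:\ \mathrm{MSE}(y)-\mathrm{MSE}(M)\ge\sigma\,(r(y)-\delta/2)_+\}.$$
Let $\mathcal P$ be the product of $V_0$ and the component of $M^k$ containing $\theta^0$. The map
$$\alpha_0(\theta,\varphi)=(\theta_j+\varphi(\theta_j))_{j\le k}$$
sends $\mathcal P$ into $\mathcal U$, since its points lie on $M_\varphi$. On $\partial\mathcal P$ its error exceeds $\mathrm{MSE}(M)+\eta$. Let $\mathcal A$ be the class of maps $\mathcal P\to\mathcal U$ that are homotopic in $\mathcal U$ to $\alpha_0$, with the boundary held fixed.

Define a continuous map $\Lambda:U_\delta^k\to M^k\times L$ by
$$\Lambda(y)=\big((\pi y_j)_{j\le k},\ \Pi W_y\big),\qquad W_y(\theta)=y_{j(\theta)}-\theta .$$
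The first component of $\Lambda\alpha_0(\theta,\varphi)$ is $\theta$. At $\theta=\theta^0$, the second is an affine function of $\varphi$ that tends to $\Pi\varphi$ as $k\to\infty$. For large $k$, therefore, $(\theta^0,0)$ has exactly one preimage under $\Lambda\alpha_0$, and this preimage is interior and regular.

By homotopy invariance of the degree mod 2 (Hirsch, 1976, Chapter 5), the image of every $\alpha\in\mathcal A$ meets $\Lambda^{-1}(\theta^0,0)$. That set is disjoint from $\mathcal C$, and Lemma 3.2 applies to its members. Hence
$$m_*=\sup_{\alpha\in\mathcal A}\ \inf\{\mathrm{MSE}(y):y\in\alpha(\mathcal P)\setminus\mathcal C\}$$
satisfies
$$\mathrm{MSE}(M)\le m_*\le\mathrm{MSE}(M)+(1+\gamma)q_k .$$

*Step 3: local deformations.* Suppose that no configuration in $\mathcal U\setminus\mathcal C$ with error $m_*$ is self-consistent. Let $y^*\in\mathcal U$ have error $m_*$. Since $\eta<\sigma\delta/2$, we have $r(y^*)<\delta$. Take a small ball $O$ about $y^*$, in the norm $\max_j|y_j|$, on which $r<\delta$ and $\mathrm{MSE}<\mathrm{MSE}(M)+\eta$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $O$ and equal to 1 on an open set $O'\ni y^*$. We define a map $\Psi$ in each of three cases, shrinking $O$ as needed.

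(a) *$r(y^*)\ge\delta/2$.* By (3.2), some $\xi$ with $|\xi|\le1$ has $G(y;\xi)>\sigma$ on $O$. Let $\Psi$ be the time-one map of the flow $\dot y_j=\chi(y)\xi(y_j)$. Coinciding points move together, so the error has derivative $\chi G$ along the flow. Since $r$ changes at rate at most $\chi$, the flow preserves $\mathcal U$.

(b) *$r(y^*)<\delta/2$ and $y^*\notin\mathcal C$.* Arrange that $r<\delta/2$ on $O$. Use the same flow, with a field $\xi$ such that $G(y;\xi)>0$ on $O$.

(c) *$r(y^*)<\delta/2$ and $y^*\in\mathcal C$.* Again arrange that $r<\delta/2$ on $O$. Write $i\sim j$ if $y_i^*=y_j^*$. For $y\in O$, let $\bar y_j$ be the average of the $y_i$ with $i\sim j$. Put $\zeta_j=y_j-\bar y_j$ and $\omega=\max_j|\zeta_j|$. Define
$$\Psi(y)=\bar y+(1-\chi(y))\zeta .$$
To see that this contraction raises the error, let $y_j$ be the point nearest to $X$. Comparing it with each $y_i$, $i\sim j$, gives
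$$(X-y_j)\cdot\zeta_j\ge\max_{i\sim j}\,(X-\bar y_j)\cdot\zeta_i-\tfrac32\omega^2 .$$
The maximum is nonnegative, because these $\zeta_i$ sum to zero. Its expectation is at least $c(y^*)\,\omega$ with $c(y^*)>0$, as one sees by integrating over a fixed small ball about $y_i^*$, where $|\zeta_i|=\omega$. So if $O$ is small and $\omega>0$, then $2E[(X-y_j)\cdot\zeta_j]>0$. This is the derivative of the error when the configuration moves with velocity $-\zeta$.

In all three cases, $\Psi$ is homotopic to the identity through maps $\mathcal U\to\mathcal U$ that fix the complement of $O$. It maps $\mathcal C$ into $\mathcal C$, and it strictly increases the error of every configuration that it moves. In (a) and (b) it moves every point of $O'$. In (c) it maps $O'$ into $\mathcal C$.

*Step 4: conclusion.* Cover $\{y\in\mathcal U:\mathrm{MSE}(y)=m_*\}$ by finitely many sets $O'$, and let $\Psi^*$ be the composition of the corresponding maps. Consider $y\in\mathcal U$ with error at least $m_*$. If its error exceeds $m_*$, or if it is moved at some stage, then $\mathrm{MSE}(\Psi^*y)>m_*$. Otherwise $y$ lies in a set $O'$ of type (c) and is fixed by the earlier maps, so $\Psi^*$ sends a neighborhood of $y$ into $\mathcal C$. By compactness, there is $\varepsilon>0$ such that
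$$\Psi^*\big(\mathcal U\cap\{\mathrm{MSE}\ge m_*-\varepsilon\}\big)\subset\mathcal C\cup\{\mathrm{MSE}\ge m_*+\varepsilon\}.$$
Choose $\alpha\in\mathcal A$ whose infimum exceeds $m_*-\varepsilon$. Then $\Psi^*\alpha\in\mathcal A$ has infimum at least $m_*+\varepsilon$, a contradiction.

Thus, for all large $k$, the set $U_\delta$ contains a self-consistent set of $k$ distinct points with error at most $\mathrm{MSE}(M)+(1+\gamma)q_k$. Its Voronoi regions have positive probability, because $f>0$ on $U_\delta$. Let $\gamma$ tend to zero slowly as $k\to\infty$, and apply (3.1). □

## 4. SPHERICAL DISTRIBUTIONS

Let $X$ be spherical with $p\ge2$, and put $R=|X|$. The sphere $M$ of radius $r=ER$ about the origin is self-consistent (Tarpey and Flury, 1996, Section 6). For this manifold the upper bound in Theorem 3.1 is sharp.

**THEOREM 4.1.** *Suppose that* (A1) *holds, that $f>0$ on the sphere $M$, and that*
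$$i(i+p-2)\,\{ER\cdot E(1/R)-1\}\ne1,\qquad i=1,2,\dots. \tag{4.1}$$
*Then there are sets $S_k$ of $k$ self-consistent points, for all large $k$, with $S_k\to M$ and*
$$\mathrm{MSE}(S_k)=\mathrm{var}(R)+(1+o(1))q_k .$$
*No sequence of sets of $k$ self-consistent points tending to $M$ has a smaller second term asymptotically. Condition* (4.1) *holds for $N_p(0,I)$ in every dimension $p\ge2$.*

PROOF. Here $J$ is empty and $I-A_Z=(R/r)I$. For $v(\theta)=g(\theta)\theta/r$ we have $b_v(X)=(R-r)\nabla g(Y)$, so
$$K(v,v)=r^2\{rE(1/R)-1\}\,E|\nabla g(Y)|^2 .$$
The eigenfields are given by the spherical harmonics, and the eigenvalue in degree $i\ge0$ is the left side of (4.1). So Theorem 3.1 applies.

Among points $\theta_j\in M$, the one nearest to $X$ is the one nearest to $Y$. Since $E[Z\mid Y]=0$, it follows that $2Ee(X,\pi(Y_S))\ge q_k$ for every $k$-point set $S$ near $M$. Lemma 3.1 gives the matching lower bound.

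For the normal distribution, $E(1/R)=r/(p-1)$. The eigenvalues are therefore $i(i+p-2)s/(p-1)$, where $s=r^2-p+1$. We have $s<1$, because $r^2<p$. Write $r=r_p$ and $a_p=r_p^2/(p-\frac12)$. The identity $r_pr_{p+1}=p$ gives
$$\frac{a_{p+2}}{a_p}=\frac{2p^3+3p^2-1}{2p^3+3p^2}<1 .$$
Since $a_p\to1$, we get $a_p>1$, that is, $s>\frac12$. Thus the eigenvalue is below 1 in degrees 0 and 1, and above 1 in all higher degrees. □

**EXAMPLE 4.1.** *The normal distribution in two and three dimensions.* For $p=2$, we have $q_k\sim\pi^3/(6k^2)$. This agrees with the error $2-k^2\sin^2(\pi/k)/(2\pi)$ of the regular polygons. For $p=3$, the sphere has area 32. The extension of Fejes Tóth's hexagon theorem to surfaces (Gruber, 2001) gives $q_k\sim\frac{5}{18\sqrt3}\cdot\frac{32}{k}$. So $N_3(0,I)$ has sets of $k$ self-consistent points tending to the sphere, with
$$\mathrm{MSE}(S_k)=3-\frac8\pi+\frac{80}{9\sqrt3\,k}+o(k^{-1}).$$

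## 5. A SELF-CONSISTENT MANIFOLD THAT IS NOT A LIMIT

Tarpey and Flury (1996) also considered spheres together with a point at the origin. A set of this kind shows that Theorem 3.1 fails without nondegeneracy.

**THEOREM 5.1.** *For every $p\ge2$ there is a spherical distribution, with smooth positive density and exponentially decreasing tails, for which*
$$M=\{0\}\cup\{x:|x|=2\}$$
*is self-consistent, but no finite self-consistent set lies within some fixed positive Hausdorff distance of $M$.*

PROOF. Let $R=|X|$ satisfy
$$\Pr(R>c)=A\,c\,e^{-c/2}(2c-1)^{-5/4},\qquad c\ge\tfrac34 .$$
This function has negative derivative. Take $A>0$ small, and complete $f$ inside the ball of radius $3/4$ to a smooth positive radial density. Differentiation shows that $E(R-c)_+=Ae^{-c/2}(2c-1)^{-1/4}$ for $c\ge3/4$. Hence
$$E[R-2c;\ R>c]=-\frac{(c-1)^2}{c}\Pr(R>c),\qquad c\ge\tfrac34. \tag{5.1}$$
In particular $E[R\mid R>1]=2$, so $M$ is self-consistent.

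Let $S$ be finite, self-consistent and within distance $\delta$ of $M$, with $\delta$ small. We first show that $S$ has only one point within $\delta$ of the origin. If there are several, take two of them, $y$ and $y'$, at maximal distance, and put $u=(y-y')/|y-y'|$.

The Voronoi region $D$ of $y$ is convex and lies in $\{|x|\le2,\ x\cdot u\ge-\delta\}$. It contains $x_0=y+u/2$, because $y$ maximizes the inner product with $u$ among the points near the origin. The subset $(x_0+D)/2$ of $D$ has $2^{-p}$ times its volume, and $x\cdot u\ge\frac14-\delta$ there. Hence $E[X\cdot u\mid X\in D]\ge c_0-\delta$, where $c_0>0$ depends only on $f$. For small $\delta$ this contradicts $y\cdot u\le\delta$.

Let $a$ be the single point near the origin, and put $\psi_S(x)=\max_{y\in S}(x\cdot y-|y|^2/2)$. For each unit vector $\omega$,
$$\psi_S(c\omega)=c\,\omega\cdot a-\tfrac12|a|^2+\sum_i\kappa_i(c-c_i)_+,\qquad c\ge0,$$
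where $\kappa_i>0$ and $c_i\ge3/4$ depend on $\omega$, and the sum is not empty. Almost everywhere,
$$(x-\pi_Sx)\cdot\pi_Sx=2\psi_S(x)-x\cdot\nabla\psi_S(x).$$
Take expectations, first over $R$ and then over $\omega=X/R$. Self-consistency and (5.1) give
$$0=E[(X-Y_S)\cdot Y_S]=-|a|^2-E_\omega\sum_i\kappa_i\,\frac{(c_i-1)^2}{c_i}\Pr(R>c_i).$$
Therefore $a=0$, and for almost every $\omega$ all the $c_i$ equal 1. The Voronoi region of the origin is then the unit ball. But it is a polyhedron, which is impossible for $p\ge2$. □

By Theorems 2.1 and 3.1, this same $M$ becomes a limit of self-consistent points after an arbitrarily small contamination of the density.

## 6. DISCUSSION

Under (A1) and (A2), the link between polygons and the circle needs no symmetry: every nondegenerate $M$ is traced out by fixed points of the population $k$-means algorithm. Along these fixed points the error tends to $\mathrm{MSE}(M)>0$, although the number of distinct centers tends to infinity. The sets are produced by a minimax argument, and we do not claim that they attract the iteration.

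Several questions remain. We have not treated noncompact manifolds, or sets with crossings such as a union of coordinate axes. Our counterexample is disconnected, and we do not know whether a connected one exists. Finally, for general $M$ we have found only the order of the excess error. Its exact constant may depend on the curvature of $M$.

## APPENDIX: PROOFS OF SELECTED RESULTS

For compact $S$, the function
$$\psi_S(x)=\max_{y\in S}\big(x\cdot y-\tfrac12|y|^2\big)=\tfrac12\{|x|^2-\mathrm{dist}(x,S)^2\}$$
is convex and Lipschitz. Its subdifferential is the convex hull of the nearest points. So $\pi_S=\nabla\psi_S$ almost everywhere, and $\pi_S$ is monotone and locally of bounded variation. Write $\psi=\psi_M$ and $\Omega=\{f>0\}$. We use three known facts.

**(F1)** For a unit vector $n\in N_\theta$, let $s(\theta,n)$ be the supremum of the $s$ for which $\theta$ is nearest to $\theta+sn$. This function is locally Lipschitz where it is finite (Itoh and Tanaka, 2001; Li and Nirenberg, 2005, Theorem A′, applied outside $U_\tau$). The image $\Sigma$ of $\Gamma(\theta,n)=\theta+s(\theta,n)n$ is the cut locus. It is closed and has locally finite $\mathcal H$-measure. Off $\Sigma$, the nearest point is unique and smooth (Mantegazza and Mennucci, 2003, Proposition 4.6).

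**(F2)** On a Borel set of $\sigma$-finite $\mathcal H$-measure, the derivative of a function of locally bounded variation equals its jump part (Ambrosio, Fusco and Pallara, 2000, Sections 3.7 and 3.9).

**(F3)** The set where the subdifferential of a convex function has dimension at least two is $\mathcal H$-null (Alberti, Ambrosio and Cannarsa, 1992).

Three points on a sphere are affinely independent. By (F3), therefore, $\mathcal H$-almost every point has one or two nearest points in $M$. In the first case $\pi$ is continuous at the point. In the second, monotonicity shows that it jumps from $y^-$ to $y^+$ in the direction $\nu$. Thus
$$D^2\psi=D\pi\,dx+\ell\,\nu\nu'\,\mathcal H|_J ,$$
where $D\pi(\theta+z)$ equals $(I-A_z)^{-1}$ on $T_\theta$ and 0 on $N_\theta$.

For a smooth normal field $v$, put $w_v(x)=(x-\pi x)\cdot v(\pi x)$. Extend $b_v$ to $J$ by
$$b_v=\{z^+\cdot v(y^+)-z^-\cdot v(y^-)\}\,\nu/\ell .$$
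The chain rule off $\Sigma$, and (F2) on $\Sigma$, give
$$Dw_v=v(\pi x)\,dx+D^2\psi\,b_v,\qquad K(v,\varphi)=\int f\,b_v\cdot D^2\psi\,b_\varphi. \tag{A.1}$$

PROOF OF LEMMA 2.2. Work on a component of dimension $d'$. The change of variables $x=\theta+z$ has Jacobian $\det(I-A_z)\le C(1+|z|)^{d'}$, and the adjugate of $I-A_z$ is $O((1+|z|)^{d'-1})$. Integration over $N_\theta$, with (A1), bounds the density of $Y$ from above. It also bounds the first term of (2.2) by $C\int_M|\nabla v|^2$. The lower bounds come from $|z|\le\tau$, because the tangential part of $\nabla v$ is $O(|v|)$.

It remains to bound the integral over $J$ by $C\int_M|v|^2$. Let $\Gamma$ be differentiable at $(\theta,n)$, with $x=\Gamma(\theta,n)\in J$ and, say, $\theta=y^+$. Monotonicity gives $(\Gamma(\theta',n')-x)\cdot(\theta'-y^-)\ge0$, so the range of $d\Gamma$ lies in $\nu^\perp$. Projecting on $n^\perp$, and using $|n\cdot\nu|=\ell/(2s)$, we find that the Jacobian of $\Gamma$ is $2s^{p-d'}\det(I-A_{sn})/\ell$. By the area formula, the integral over $J$ is at most a sum over components of
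$$4\int_{\Gamma^{-1}(J)}|v(\theta)|^2\,s^{p-d'+2}\,\frac{\det(I-A_{sn})}{\ell^2}\,f(\Gamma)\,d\theta\,dn .$$

If $\ell$ is small, join $y^+$ to $y^-$ by a geodesic of length at most $2\ell$. Along it, $e(x,\cdot)$ has a double zero at each end and fourth derivative $O(1+s)$. So its second derivative at $y^+$ is $O((1+s)\ell^2)$, and this bounds the least eigenvalue of $I-A_{sn}$. Hence $\det(I-A_{sn})\le C(1+s)^{d'}\ell^2$. The same inequality is immediate when $\ell$ is bounded below. By (A1), the integrand is at most $C|v(\theta)|^2$. □

By continuity, (A.1) extends on $\Omega$ to all $v\in\mathcal N$, with $b_v\in L^2(fD^2\psi)$.

**LEMMA A.1.** *Let $\Theta$ and $\Theta_n$ be $M$-valued Borel functions of $X$.*

(i) *If $Ee(X,\Theta)\le t^2$, then for all $R\ge1$,*
$$E[(1+|X|)|\Theta-Y|;\ 1+|X|\ge R]\le Ct/R .$$

(ii) *Suppose $Ee(X,\Theta_n)=O(t_n^2)$ with $t_n\to0$, and let $F\subset M$ be compact. Every vague limit $m_F$ of the measures $t_n^{-1}|\Theta_n-\pi_F|\,1\{\Theta_n\in F\}\,f\,dx$ is absolutely continuous with respect to $f\Delta\psi_F$.*

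PROOF. Let $\theta\in F$, and let $a$ have length $\lambda$ and the direction of $\theta-\pi_Fx$. Since $\psi_F(x+a)\ge(x+a)\cdot\theta-|\theta|^2/2$ and $\psi_F\le\psi$,
$$\lambda|\theta-\pi_Fx|\le e(x,\theta)+\{\psi_F(x+a)-\psi_F(x)-a\cdot\pi_Fx\}.$$
The term in braces is nonnegative and convex in $a$. It is therefore at most
$$\beta_\lambda(x)=\sum_{i=1}^p\{\psi_F(x+\sqrt p\lambda \mathbf e_i)+\psi_F(x-\sqrt p\lambda \mathbf e_i)-2\psi_F(x)\},$$
where the $\mathbf e_i$ are the coordinate vectors. Integration along coordinate lines gives $\int_{|x|\le R}\beta_\lambda\le C\lambda^2R^{p-1}$ for all $\lambda>0$. Moreover, $\lambda^{-2}\beta_\lambda\,dx\to p\Delta\psi_F$ vaguely as $\lambda\to0$.

For (i), take $F=M$ and $\lambda=tR^2$. Then
$$E[|\Theta-Y|;\ R\le1+|X|<2R]\le t^2/\lambda+C\lambda R^{-4}\le Ct/R^2 .$$
Sum over dyadic shells.

For (ii), take $\lambda=ut_n$ with $u>0$. For continuous compactly supported $0\le\chi\le1$,
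$$\int\chi\,dm_F\le C/u+pu\int\chi f\,d\Delta\psi_F .$$
Let $\chi$ decrease to the indicator of a compact $f\Delta\psi_F$-null set, and then let $u\to\infty$. □

**LEMMA A.2.** *For compact $S\subset U_{\tau/2}$ and Borel $\kappa\ge0$,*
$$E\kappa(Y_S)\le C\,E[\kappa(Y_S);\ X\in U_\tau].$$

PROOF. For $R\ge1$, consider $T(x)=\pi_Sx+u(x-\pi_Sx)$, where $u=c/R$ and $c$ is a small constant. This map sends $\{|x|\le R\}$ into $U_\tau$ and preserves the nearest point in $S$. By monotonicity, $|Tx-Tx'|\ge u|x-x'|$. Hence
$$\int_{|x|\le R}\kappa(\pi_Sx)\,dx\le CR^p\int_{U_\tau}\kappa(\pi_Sx)\,dx .$$
Sum over dyadic shells, using (A1) and the positivity of $f$ on $U_\tau$. □

The next lemma is the compactness statement behind both Lemma 3.1 and Lemma 3.2. Its proof uses quadratic inf-convolution, as in Lasry and Lions (1986).

Let $S_n\to M$, and let $y_n:M\to S_n$ be Borel maps such that $W_n(\theta)=y_n(\theta)-\theta$ tends to zero uniformly. Let $u_n(\theta)$ be the projection of $W_n(\theta)$ on $N_\theta$. Put $h(y)=y-\pi y$ and
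$$B_n(x)=\tfrac12\{|x-y_n(\pi x)|^2-\mathrm{dist}(x,S_n)^2\}\ge0 .$$
Since $E[Z\mid Y]=0$,
$$2EB_n(X)=\|W_n\|^2+\mathrm{MSE}(M)-\mathrm{MSE}(S_n). \tag{A.2}$$

**LEMMA A.3.** *Suppose $\|W_n\|^2+EB_n(X)=O(t_n^2)$, where $0<t_n\to0$.*

(i) *There are functions $\rho_n\ge0$ with $\int_M\rho_n=O(t_n^2)$ such that*
$$|h(y)-u_n(\theta)|\le C\{\rho_n(\theta)+|y-\theta|^2\},\qquad y\in S_n,\ \theta\in M. \tag{A.3}$$

(ii) *Along a subsequence, $\|u_n/t_n-v\|\to0$ for some $v\in\mathcal N$.*

(iii) *If also $(W_n-u_n)/t_n\to0$ weakly in $L^2$, then $\liminf 2EB_n(X)/t_n^2\ge K(v,v)$ along that subsequence.*

PROOF. We omit the index $n$.

(i) Put
$$\rho(\theta)=|W(\theta)|^2+\int_{z\in N_\theta,\,|z|\le\tau}B(\theta+z)\,dz .$$
Then $\int_M\rho=O(t^2)$ and $\sup\rho\to0$. Let $P_\theta$ be the projection on $N_\theta$, and put $\xi=P_\theta(y-\theta)-u(\theta)$. Using $y$ as a competitor for the nearest point gives
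$$B(\theta+z)\ge z\cdot\xi-\tfrac12|y-\theta|^2,\qquad z\in N_\theta,\ |z|\le\tau .$$
Integrate over the half-ball $z\cdot\xi\ge0$ to get $|\xi|\le C\{\rho(\theta)+|y-\theta|^2\}$. Taylor's formula gives $|h(y)-P_\theta(y-\theta)|\le C|y-\theta|^2$, and (A.3) follows.

(ii) Apply (A.3) with $y=y_n(\theta')$, at both $\theta$ and $\theta'$. This gives
$$|u(\theta)-u(\theta')|\le C_1\{\rho(\theta)+\rho(\theta')+|\theta-\theta'|^2\}.$$
For each Cartesian coordinate, define the Lipschitz function
$$\tilde u_i(\theta)=\inf_{\theta'\in M}\{u_i(\theta')+C_1\rho(\theta')+2C_1|\theta-\theta'|^2\}.$$
The expression in braces is at least $u_i(\theta)-C_1\rho(\theta)+C_1|\theta-\theta'|^2$. At $\theta'=\theta$ it equals $u_i(\theta)+C_1\rho(\theta)$. Hence $|\tilde u_i-u_i|\le C_1\rho$, and every limit point $\theta^*$ of a minimizing sequence satisfies $|\theta-\theta^*|^2\le2\rho(\theta)$.

For all $\vartheta\in M$,
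$$\tilde u_i(\vartheta)\le\tilde u_i(\theta)+2C_1(|\vartheta-\theta^*|^2-|\theta-\theta^*|^2).$$
So $|\nabla\tilde u_i|^2\le32C_1^2\rho$ almost everywhere. Thus $\tilde u/t$ is bounded in the Sobolev norm, while
$$\|\tilde u-u\|^2\le C\sup\rho\int_M\rho=o(t^2).$$
Rellich's theorem gives (ii). The limit is normal because $u$ is.

(iii) Take $a\in C_c^\infty(\Omega;\mathbb R^p)$ and $\tilde f\in C_c^\infty(\Omega)$ with $0\le\tilde f\le f$. Put $x'=x+ta(x)$ and $w_n(x)=(x-\pi x)\cdot u(\pi x)/t$. Using $y_n(\pi x')$ as a competitor for the point nearest to $x$, we obtain
$$\frac{B(x)}{t^2}\ge-\frac{e(x,\pi x')}{t^2}+\frac{w_n(x')-w_n(x)}{t}-\frac{a(x)\cdot W(\pi x')}{t}+\frac{|W(\pi x)|^2-|W(\pi x')|^2}{2t^2}.$$
Integrate against $\tilde f$. For $\chi\in C_c^\infty(\Omega)$, a change of variables gives $\int g(x')\chi(x)\,dx=\int g\chi_t\,dx$, where $\chi_t=\chi-t\,\mathrm{div}(a\chi)+O(t^2)$ uniformly.

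Since $w_n\to w_v$ in $L^1_{\rm loc}(\Omega)$, the second term tends to $\int\tilde f\,a\cdot Dw_v$. By weak convergence, the third tends to $-\int\tilde f\,a\cdot v(\pi x)\,dx$. The fourth is $O(t)$. For the first, write
$$e(x,\pi x')=t\int_0^1a\cdot\{\pi(x+ta)-\pi(x+sta)\}\,ds .$$
The same change of variables shows that this term tends to $-\frac12\int\tilde f\,a\cdot D^2\psi\,a$. By (A.1),
$$\liminf\frac{EB(X)}{t^2}\ge\int\tilde f\,\big(a\cdot D^2\psi\,b_v-\tfrac12a\cdot D^2\psi\,a\big).$$
Let $\tilde f\to f$ uniformly on the support of $a$, and then let $a\to b_v$ in $L^2(fD^2\psi)$. □

For a set $S$ near $M$, write $Y_S=\Theta+H$, where $\Theta=\pi(Y_S)$ and $H=h(Y_S)$. Then
$$\psi_S(X)-\psi(X)=(X-\Theta)\cdot H-\tfrac12|H|^2-e(X,\Theta), \tag{A.4}$$
and twice the expectation of the left side is $\mathrm{MSE}(M)-\mathrm{MSE}(S)$.

**LEMMA A.4.** *Let $S_n\to M$ and $0<t_n\to0$. Suppose that*
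$$E|H_n|^2+Ee(X,\Theta_n)=O(t_n^2),\qquad\mathrm{MSE}(S_n)\ge\mathrm{MSE}(M)-O(t_n^2).$$
*Along a subsequence, the following hold for some $v\in\mathcal N$.*

(i) *$H_n/t_n\to v(Y)$ in $L^1$, and $\limsup E|H_n|^2/t_n^2\le C\|v\|^2$.*

(ii) *$t_n^{-1}E[(X-\Theta_n)\cdot\varphi(\Theta_n)]\to K(v,\varphi)$ for every smooth normal field $\varphi$.*

PROOF. (i) By (2.1), $E[|Y_{S_n}-Y|^2;\ X\in U_\tau]=O(t_n^2)$. Let $y_n$ be the restriction of $\pi_{S_n}$ to $M$. Since $|W_n(Y)|\le|Y_{S_n}-Y|$, we get $\|W_n\|=O(t_n)$. By (A.2), Lemma A.3 applies, and it gives $v$ and
$$|H_n-u_n(Y)|\le C\{\rho_n(Y)+|Y_{S_n}-Y|^2\}. \tag{A.5}$$
The left side tends to zero uniformly, and the right side has integral $O(t_n^2)$ over $\{X\in U_\tau\}$. So
$$E[|H_n-u_n(Y)|^2;\ X\in U_\tau]=o(t_n^2).$$
Lemma A.2 with $\kappa=|h|^2$ now gives the second assertion.

By Lemma A.1(i), $E|Y_{S_n}-Y|=O(t_n)$. So the right side of (A.5) is $o(t_n)$ in probability. Hence $H_n/t_n\to v(Y)$ in probability, and also in $L^1$, because the sequence is bounded in $L^2$.

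(ii) By (A.4) and (i), $(\psi_{S_n}-\psi)/t_n\to w_v$ in $L^1_{\rm loc}(\Omega)$. Taking gradients and using (A.1), we find that $(\Theta_n-\pi)/t_n\to D^2\psi\,b_v$ as distributions on $\Omega$. These functions are bounded in $L^1_{\rm loc}(\Omega)$. Hence, for every $a\in C_c(\Omega;\mathbb R^p)$,
$$t_n^{-1}E[a(X)\cdot(\Theta_n-Y)]\to\int f\,a\cdot D^2\psi\,b_v. \tag{A.6}$$

Fix a countable family of compact subsets of $M$ that contains $M$ and whose interiors form a base. Pass to a subsequence along which the limits $m_F$ of Lemma A.1(ii) exist for all $F$ in the family, and put $m=m_M$. Then $\int(1+|x|)\,dm<\infty$, and $m$ is carried by the points of $\Omega$ with one or two nearest points.

Put $\Phi(x,\theta)=(x-\theta)\cdot\varphi(\theta)$, and note that $E\Phi(X,Y)=0$. The measures
$$t_n^{-1}\,\big|\Phi(x,\Theta_n)-\Phi(x,\pi x)-a(x)\cdot(\Theta_n-\pi x)\big|\,f\,dx$$
are tight, by Lemma A.1(i). Any limit $\mu$ of them satisfies $\mu\le C(1+|x|)m$. We claim that
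$$\mu\le|b_\varphi-a|\,m. \tag{A.7}$$

First let $x_0$ have a unique nearest point $\theta_0$. For $x$ near $x_0$ and $n$ large, both $\Theta_n(x)$ and $\pi x$ are near $\theta_0$. The gradient of $\Phi(x_0,\cdot)$ along $M$ at $\theta_0$ is $b_\varphi(x_0)$. So for each $\gamma>0$,
$$\mu\le\{|b_\varphi(x_0)-a(x_0)|+\gamma\}\,m$$
on a small ball about $x_0$. Differentiation of measures gives (A.7) on the set of such points.

Next, for disjoint members $F^+,F^-$ of the family, let $J'$ be the set of points of $J$ for which $y^\pm$ is interior to $F^\pm$. Countably many such sets cover $J$. Both $\psi_{F^+}$ and $\psi_{F^-}$ are differentiable at every point of $J'$. By (F1), (F2) and Lemma A.1(ii), it follows that $m_{F^\pm}(J')=0$.

Let $x$ be near $x_0\in J'$ and let $n$ be large. Then $\Theta_n(x)$ lies in one of the two sets, say $F$. Replacing $\Theta_n$ by $\pi_Fx$ changes the expression inside the absolute value by at most $C|\Theta_n-\pi_Fx|$. If $\pi x\in F$, the new expression vanishes for almost every such $x$. Otherwise it is close to $\pm(b_\varphi(x_0)-a(x_0))\cdot(y^+-y^-)$, while $|\Theta_n-\pi x|$ is close to $\ell$. Thus, on a small ball about $x_0$,
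$$\mu\le\{|b_\varphi(x_0)-a(x_0)|+\gamma\}\,m+C(m_{F^+}+m_{F^-}).$$
Restrict to $J'$ and differentiate. This completes the proof of (A.7).

From (A.6) and (A.7),
$$\limsup\Big|\,t_n^{-1}E\Phi(X,\Theta_n)-\int f\,a\cdot D^2\psi\,b_v\Big|\le\int|b_\varphi-a|\,dm .$$
We have $|b_\varphi|\le C(1+|x|)$. Also $\int(1+|x|)^2f\,d\Delta\psi<\infty$, because $\Delta\psi$ gives mass $O(R^{p-1})$ to the ball of radius $R$. We may therefore let $a\to b_\varphi$ in $L^1(m)$ and in $L^2(f\Delta\psi)$ simultaneously. By (A.1), this proves (ii). □

PROOF OF LEMMA 2.3. Let $\varphi_n\to\varphi$ in the unit sphere of $V$, and let $t_n\downarrow0$. Take $S_n=M_{t_n\varphi_n}$, so that $H_n=t_n\varphi_n(\Theta_n)$. Comparing $Y_{S_n}$ with the point $Y+t_n\varphi_n(Y)$ gives
$$e(X,\Theta_n)\le Ct_n(1+|X|)|\Theta_n-Y|+Ct_n^2 .$$
By Lemma A.1(i), $Ee\le Ct_n(Ee)^{1/2}+Ct_n^2$, and so $Ee=O(t_n^2)$. The same part of that lemma, together with (A.4) and $E[Z\cdot\varphi_n(Y)]=0$, gives $\mathrm{MSE}(M)-\mathrm{MSE}(S_n)\le Ct_n^2$. Thus Lemma A.4 applies, with $v=\varphi$.

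Nearest points are almost surely unique, so we may differentiate under the expectation. Along the subsequence,
$$\frac{d}{dt}\mathrm{MSE}(M_{t\varphi_n})\Big|_{t=t_n}=2E[(\Theta_n+H_n-X)\cdot\varphi_n(\Theta_n)]=2t_n\{Q(\varphi,\varphi)+o(1)\}.$$
The sequences were arbitrary, so this expansion is uniform on the unit sphere of $V$. Integrate in $t$. □

PROOF OF LEMMA 3.1. If $S$ is self-consistent, then $E[X-\Theta\mid Y_S]=H$. So (A.4) gives
$$\mathrm{MSE}(S)-\mathrm{MSE}(M)=2Ee(X,\Theta)-E|H|^2 .$$
We claim that $E|H|^2\le2\gamma Ee(X,\Theta)$ when $S$ is close to $M$. If not, take a sequence of counterexamples $S_n\to M$, and put $t_n^2=E|H_n|^2$. Lemma A.4 applies, and part (i) shows that $v\ne0$. For smooth normal $\varphi$, self-consistency gives
$$E[(X-\Theta_n)\cdot\varphi(\Theta_n)]=E[H_n\cdot\varphi(\Theta_n)].$$
Dividing by $t_n$ and passing to the limit, we obtain $K(v,\varphi)=\langle v,\varphi\rangle$. This contradicts nondegeneracy. The claim follows, and with it the inequality of the lemma.

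If $\mathrm{MSE}(S)\le\mathrm{MSE}(M)$, then $Ee=0$ and $E|H|^2=0$, so $Y_S=Y$ almost surely. The distances to $S$ and to $M$ then agree throughout $U_\tau$, and $S=M$. □

PROOF OF LEMMA 3.2. Suppose there are counterexamples with $\delta\to0$. Apply the notation of Lemma A.3 to the maps $\theta\mapsto y_{j(\theta)}$, and put $t=\|W\|$. By (A.2),
$$0\le2EB(X)<t^2-(1+\gamma)q. \tag{A.8}$$
In particular $q<t^2$, and Lemma A.3 applies. The limit $v$ is orthogonal to $L$.

Let $T=W-u$, and let $T^0(\theta)$ be the tangential part of $\theta_{j(\theta)}-\theta$. Since $h_j\in N_{\theta_j}$,
$$|T-T^0|\le C\delta\,|\theta_{j(\theta)}-\theta| .$$
Hence $\|T\|^2\le(1+o(1))q$. The field $-T^0$ is the gradient along $M$ of the Lipschitz function $\frac12\min_j|\theta_j-\theta|^2$, whose integral is $O(t^2)$. So $T^0/t\to0$ in distributions. Being bounded in $L^2$, it tends to zero weakly, and so does $T/t$. Thus Lemma A.3(iii) is available.

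Since $t^2=\|u\|^2+\|T\|^2$, inequality (A.8) eventually gives
$$0\le2EB(X)\le\|u\|^2-\tfrac12\gamma q .$$
Therefore $K(v,v)\le\|v\|^2$. All eigenvalues on the orthogonal complement of $L$ exceed 1, so $v=0$. Then $\|u\|^2=o(t^2)$, and the last display gives $q=o(t^2)$. Hence $t^2=\|u\|^2+\|T\|^2=o(t^2)$, a contradiction. □
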